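# Two-Sided Regret for Bandit Convex Optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a learner with small regret in adversarial bandit convex optimisation must sometimes have very negative regret, and we determine how negative. Let $d$ be the dimension and $n$ the horizon. For $R$ between $\sqrt n$ and $n^{(d+4)/(d+6)}$, keeping the regret below $R$ forces it down to $-nR^{-2/(d+4)}$ on some losses, and we give an algorithm whose regret never falls further. In particular, the minimax absolute regret is $n^{(d+4)/(d+6)}$. These statements hold up to $\operatorname{poly}(d,\log n)$ factors, for every convex body and all bounded convex losses.

## 1 Introduction

Let $K\subset\mathbb R^d$ be a convex body. An adversary fixes convex functions $\ell_1,\dots,\ell_n:K\to[0,1]$. In round $t$ a learner plays $A_t\in K$ and sees only $Y_t=\ell_t(A_t)+\xi_t$, where $\xi_t$ is noise. The regret after $t$ rounds is
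$$\mathrm{Reg}_t=\sum_{u=1}^t\ell_u(A_u)-\inf_{x\in K}\sum_{u=1}^t\ell_u(x).$$

The online Newton method of Fokkema et al. [2024] achieves $\mathrm{Reg}_n\le \tilde O(d^{3.5}\sqrt n)$. It follows a regularised leader until it can certify that its regret is negative, and then it discards its data and starts again. With full information a learner never needs such a lead over the best action: exponential weights on a net of $K$ has $|\mathrm{Reg}_n|=\tilde O(\sqrt{dn})$.

We ask whether a bandit learner can also stay level with the best action, and whether it can at least tell how far ahead it is. Neither is possible at the $\sqrt n$ scale. Both questions are governed by
$$\Gamma(R)=nR^{-2/(d+4)}.$$
In the lower bounds, $c>0$ is a universal constant, $n\ge3$, $R\ge1$, and the noise is independent $\mathcal N(0,1/4)$.

**Theorem 1.** *The following hold for every $K$ and every learner.*

*(a) If $\mathbb E[\max(0,\mathrm{Reg}_n)]\le R$ on all loss sequences, then on some sequence*
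$$\mathbb P\left(\mathrm{Reg}_n\le 10R-c\,\Gamma(R)/d^2\right)\ge 3/4 .$$

*(b) If $\mathbb E[\mathrm{Reg}_n]\le R$ on all loss sequences and $Z$ is any estimate computed by the learner, then on some sequence*
$$\mathbb P\left(|Z-\mathrm{Reg}_n|\ge c\,\Gamma(R)/d^2\right)\ge 2/5.$$

**Theorem 2.** *For every $K$, $\delta\in(0,1)$ and $1\le R\le n^{(d+4)/(d+6)}$ there is an algorithm, reporting a number $Z_t$ after each round, such that with probability at least $1-\delta$,*
$$\mathrm{Reg}_n\le 2R+d^{1.5}\sqrt n\operatorname{polylog}(n,d,1/\delta)$$
*and, for all $t\le n$,*
$$\max\left(-\mathrm{Reg}_t,\ |Z_t-\mathrm{Reg}_t|\right)\le d^{11}\,\Gamma(R)\operatorname{polylog}(n,d,1/\delta).$$

For fixed $d$, any algorithm with regret $\tilde O(\sqrt n)$ at confidence $1-1/n$ therefore beats the best action by $\tilde\Omega(n^{1-1/(d+4)})$ on some sequence, and this exponent is sharp. On an interval the forced lead is already $n^{4/5}$. Balancing the two sides gives the following.

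**Corollary 3.** *For every $K$,*
$$\frac{c}{d^2}\,n^{\frac{d+4}{d+6}}\le\inf_{\text{learners}}\ \sup_{\text{losses}}\ \mathbb E|\mathrm{Reg}_n|\le d^{11}n^{\frac{d+4}{d+6}}\operatorname{polylog}(n,d).$$

For the lower bound, use Theorem 1(b) with $Z=0$ and $R=\max(1,\sup\mathbb E|\mathrm{Reg}_n|)$, and decrease $c$. For the upper bound, take $R=n^{(d+4)/(d+6)}$ and $\delta=1/n$ in Theorem 2.

A learner might try to cancel its lead in expectation by occasionally playing very badly. This can save at most one dimension.

**Theorem 4.** *Let $d\ge2$. If $-R'\le\mathbb E[\mathrm{Reg}_n]\le R$ on all loss sequences, then $R+R'\ge c\,nR^{-2/(d+3)}/d^3$.*

**Notation.** The Euclidean ball of radius $r$ is $\mathbb B(r)$, and $\omega=\operatorname{vol}\mathbb B(1)$. The polar of a set $Q$ is $Q^\circ$. We write $\mathbb E_{t-1}$ for expectation given the first $t-1$ rounds. We let $L=C[1+\log\max(n,d,1/\delta)]$ for a sufficiently large universal constant $C$.

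The second difference of $f$ is
$$D_f(x,y)=f(x+y)+f(x-y)-2f(x).$$
For convex $f$ this is a non-negative, even, convex function of $y$ that vanishes at zero. The approximate subdifferential $\partial_\alpha f(x)$ is the set of $\theta$ such that $f(w)\ge f(x)+\langle\theta,w-x\rangle-\alpha$ for all $w$.

**Related work.** Restarting on negative regret goes back to Hazan and Li [2016], Bubeck et al. [2017] and Suggala et al. [2021]. The recent $\tilde O(d^{1.5}\sqrt n)$ algorithms of Bakhtiari et al. [2026] and He and Zhang [2026] also restart. These works bound the regret only from above.

The closest work on the other side assumes full information. Gofer and Mansour [2016] show that following the regularised leader has non-negative regret on linear losses. Blum et al. [2018] use a property of this kind to obtain fairness guarantees. Guzmán et al. [2021] study such best-case bounds for convex losses and show that the linearised algorithm can have negative linear regret. Our lower bounds apply to every algorithm, and we know of no earlier best-case analysis for convex bandits. For finitely many stochastic arms, Simchi-Levi and Wang [2023] characterise a trade-off between regret and estimation.

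The exponent $2/(d+4)$, and lower bounds built from bumps on a paraboloid, are familiar from convex regression [Han and Wellner, 2016]. Simchowitz et al. [2018] allocate samples according to second differences to learn a fixed convex function on an interval. Our windows are a functional version of Macbeath regions. The count $\Delta^{-d/2}$ below is that of Dudley [1974], and bounding such counts through volume products is an idea of Arya et al. [2012].

**Noise.** Theorem 2 holds for any noise such that, given the past and the learner's randomisation in round $t$, the variable $\xi_t$ has mean zero and $\exp(\xi_t^2)$ has mean at most $2$. We use the main theorem of Bakhtiari et al. [2026] as a black box. For such noise and any convex body, it provides an algorithm, here called Base, with regret at most $d^{1.5}\sqrt nL^6$ with probability $1-\delta/2$. This holds against adaptively chosen convex losses with values in $[0,1]$.

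**Regularity of constraint set.** By John's theorem we may assume $\mathbb B(1)\subset K\subset\mathbb B(d)$. Let $\pi$ be the Minkowski functional of $K$. Like Fokkema et al. [2024], we penalise infeasibility through $\pi$, using the convex, $1$-Lipschitz function $v=\max(0,\pi-1)$.

**Convex analysis.** We need three standard facts.

- **(F1)** If $H:\mathbb R^d\to\mathbb R$ is convex and $\alpha>0$, then $\partial_\alpha H(x)$ is non-empty, compact and convex. Its support function is $y\mapsto\inf_{r>0}[H(x+ry)-H(x)+\alpha]/r$ [Rockafellar, 1970, §23].
- **(F2)** The subdifferential of a sum of proper convex functions is the sum of their subdifferentials if their domains share an interior point [Rockafellar, 1970, Theorem 23.8].
- **(F3)** Every convex body $P$ satisfies $\operatorname{vol}(P)\operatorname{vol}((P-P)^\circ)\ge\omega^2(4\sqrt d)^{-d}$. This combines $\operatorname{vol}(P-P)\le4^d\operatorname{vol}(P)$ [Rogers and Shephard, 1957] with John's theorem for symmetric bodies.

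## 2 Overview of the analysis

The learner cannot be sure how badly an action performed while it was not being played. If that action later looks good, the learner must move to it, and so gains a lead whenever the action's past was worse than it appeared.

**An example.** In high dimension the effect is linear in $n$, even without noise.

**Proposition 5.** *Let $K=\mathbb B(1)$, let $3$ divide $n$ and let the noise be zero. If $\mathbb E[\mathrm{Reg}_n]\le R$ on all sequences, then on some sequence*
$$\mathbb E[\mathrm{Reg}_n]\le R+1-\frac n3\left(1-2\sqrt{\log(n)/d}\right).$$

*Proof.* Put $r=2\sqrt{\log(n)/d}$ and draw $\theta$ uniformly from the unit sphere. The last $2n/3$ losses are $(1-\langle\theta,x\rangle)/2$. If the first $n/3$ losses are zero, then the best action has loss zero, so the learner's expected total loss is at most $R$.

Now replace the zeros by $\max(0,\langle\theta,x\rangle-r)$. A spherical cap at height $r$ has measure at most $e^{-dr^2/2}=n^{-2}$, so the two runs coincide with probability at least $1-1/n$. The learner's expected loss is therefore at most $R+1$, while every fixed action loses at least $(1-r)n/3$. ∎

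**Hidden bumps.** In fixed dimension, a regret budget $R$ pays for about $R$ plays away from the minimum of a paraboloid. A bump of width $h$ and height $h^2$ receives about $Rh^d$ of them. It goes unnoticed if $Rh^{d+4}\lesssim1$. A later linear loss can move the minimiser onto the bump, which then changes the comparator's loss by about $nh^2=\Gamma(R)$.

**Windows.** For the upper bound, let $F_t=\frac1n\sum_{u\le t}\ell_u$ and aim for accuracy $\Delta$. A grid has $\Delta^{-d}$ points, and exploring them separately gives absolute regret $n^{(d+2)/(d+3)}$. Instead, we replace each grid point by an expert that plays uniformly on a window where $F_t$ is nearly affine. A single distribution explores all the windows as though there were only $\Delta^{-d/2}$ arms.

The windows are computed from estimates whose accuracy depends on earlier windows. Shrinking every window by a modest factor makes this recursion stable.

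**Challenge of steep losses.** Bounded convex losses need not be Lipschitz, so we estimate a sequence of Lipschitz envelopes of $F_t$. The windows for slope $a$ come from the envelope of slope $4da$. This works because later bounded losses cannot cancel a very steep slope.

**Summary.** The algorithm runs Base and monitors its own regret. When the regret becomes very negative, it switches permanently to exponential weights over the experts, which holds the regret nearly constant.

## 3 Convex envelopes

For a convex $F:K\to[0,1]$ and $a\ge1$, define the Lipschitz envelope
$$F^a(z)=\inf_{w\in K}\left[F(w)+a\|z-w\|\right],\qquad z\in\mathbb R^d.$$
It is convex and $a$-Lipschitz, and has the same infimum as $F$.

Replacing $F(x)$ by $\lim_{r\uparrow1}F(rx)$ is an additive operation that changes neither envelopes, infima nor interior values. When working with $F_t$ we may therefore assume that the losses are lower semicontinuous, so that all infima are attained.

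Fix $\Delta\in(0,1)$ and $0<\rho\le1/(500d)$. Put $\varepsilon=24\rho\Delta$ and write $x'=(1-\varepsilon)x$. Since $\mathbb B(1)\subset K$, convexity shows that for $w\in K$ and $\|e\|\le\varepsilon$,
$$(1-\varepsilon)(w+e)\in K\quad\text{and}\quad F((1-\varepsilon)(w+e))\le F(w)+\varepsilon. \tag{1}$$

The next lemma transfers flatness from an envelope to the function itself.

**Lemma 6.** *Let $t\le T$, $a\ge1$, $b=4da$ and $z\in\mathbb R^d$. Let $x_\circ$ minimise $F_T+a\|z-\cdot\|$ over $K$, and let $x\in K$ satisfy $\|x-x_\circ\|\le\rho\Delta$. If $D_{F_t^b}(x,y)\le9b\Delta$, then*
$$D_{F_t}\big(x',(1-\varepsilon)\rho y\big)\le12ad^2\varepsilon .$$

*Proof.* We first bound the slope of $F_t$ at $x_\circ$. Regard the losses as infinite outside $K$. By (F2), there are subgradients $g$ of $F_t$ and $\tilde g$ of $F_T-F_t$ at $x_\circ$ with $\|g+\tilde g\|\le a$. Both functions take values in $[0,1]$ on $K$, so for $w\in K$,
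$$-1-a\|w-x_\circ\|\le\langle g,w-x_\circ\rangle\le1.$$
Applying this to a unit vector and its negative gives $2\|g\|\le2+a(d+1)$. Hence $\|g\|\le b/2$.

Write $x\pm\rho y=w_\pm+e_\pm$, where $w_\pm\in K$ attain the infima defining $F_t^b(x\pm\rho y)$. We have $D_{F_t^b}(x,\rho y)\le9b\rho\Delta$ and $F_t^b(x)\le F_t(x_\circ)+b\rho\Delta$. Therefore
$$F_t(w_+)+F_t(w_-)+b(\|e_+\|+\|e_-\|)\le2F_t(x_\circ)+11b\rho\Delta. \tag{2}$$
The subgradient inequality gives
$$F_t(w_+)+F_t(w_-)\ge2F_t(x_\circ)-b\rho\Delta-\tfrac b2(\|e_+\|+\|e_-\|).$$
Together these imply $\|e_\pm\|\le24\rho\Delta=\varepsilon$.

By (1), $F_t((1-\varepsilon)(x\pm\rho y))\le F_t(w_\pm)+\varepsilon$. Also $\|x'-x_\circ\|\le2d\varepsilon$, so $F_t(x')\ge F_t(x_\circ)-bd\varepsilon$. By (2), the required second difference is at most
$$11b\rho\Delta+2\varepsilon+2bd\varepsilon\le3bd\varepsilon=12ad^2\varepsilon.\qquad∎$$

## 4 Surrogate loss

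Let $G:\mathbb R^d\to\mathbb R$ be convex and $b$-Lipschitz. Then $H=G/b+v$ is convex and $2$-Lipschitz. For $x\in K$ define the symmetric convex sets
$$W(x)=\{y:D_H(x,y)\le\Delta\},\qquad U(x)=(1-\varepsilon)\rho\,W(x).$$
If $y\in W(x)$, then $v(x+y)\le D_v(x,y)\le\Delta$. Thus $W(x)$ is bounded and $\pi(x+\rho y)\le1+\rho\Delta$. The Lipschitz bound gives $\mathbb B(\Delta/4)\subset W(x)$. Consequently,
$$x'+U(x)\subset K\quad\text{and}\quad\mathbb B(\rho\Delta/8)\subset U(x). \tag{3}$$

The *window* of $x$ is $x'+U(x)/(2d)$, and $q^x$ is the uniform density on it. The surrogate loss of $x$ is $\int\ell\,q^x$, which is at least $\ell(x')$ by Jensen's inequality.

The *design* $p$ is the density of $z$ when $(z,\theta)$ is uniform on
$$\Omega=\{(z,\theta):z\in K,\ \theta\in\partial_{4\Delta}H(z)\}.$$
It explores all windows at once (proof in Appendix A).

**Lemma 7.** *The design is well defined, and for every $x\in K$,*
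$$q^x\le\left(\frac{80d^{2.5}}{\rho\sqrt\Delta}\right)^dp.$$

The next lemma controls the bias accumulated as the windows change. It takes the place of the log-determinant argument for online Newton step (proof in Appendix B).

**Lemma 8.** *Let $D_1,\dots,D_T$ be non-negative, even, convex functions on a symmetric convex subset of $\mathbb B(d)$. Let $U_1,\dots,U_T$ be subsets of that set with $\mathbb B(r)\subset U_T$. Suppose that $\sum_{u\le t}D_u(y)\le\alpha$ for all $t\le T$ and $y\in U_t$. Then*
$$\sum_{t=1}^T\sup_{y\in U_t}D_t\left(\frac y{2d}\right)\le\alpha d\log_2\frac{2d}{r}.$$

## 5 Algorithm

Let $\mathcal X$ be a maximal $\rho\Delta$-separated subset of $K$, and let
$$\mathcal A=\{(4d)^j:j=0,1,\dots\text{ and }(4d)^j\Delta<1\}.$$
An expert is a pair $(a,x)\in\mathcal A\times\mathcal X$. The algorithm keeps estimates $G_t^a$ of the envelopes $F_t^a$.

In round $t$, for each $a\in\mathcal A$, it applies Section 4 with $b=4da$ and $G=G_{t-1}^b$. This produces window densities $q_t^{a,x}$ and a design. Let $p_t$ be the average of these designs over $a$. With $I_t$ indicating an exploration round, set
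$$s_t(a,x)=\int\ell_t\,q_t^{a,x},\qquad \hat s_t(a,x)=\frac{I_tY_t\,q_t^{a,x}(A_t)}{\gamma\,p_t(A_t)},$$
where $\hat s_t=0$ if $I_t=0$. Put $S_t=\frac1n\sum_{u\le t}s_u$ and $\hat S_t=\frac1n\sum_{u\le t}\hat s_u$.

For $a\in\mathcal A$ and $t\ge0$, let $G_t^a$ be the largest convex function below
$$\phi_t^a(z)=\min_{x\in\mathcal X}\left[\hat S_t(a,x)+a\|z-x'\|\right].$$
It is finite because $\phi_t^a$ is bounded below. It is $a$-Lipschitz because $G_t^a(\cdot+w)-a\|w\|$ is also a convex minorant of $\phi_t^a$. For the one slope $b=4d\max\mathcal A$ outside $\mathcal A$, let $G_t^b=b\operatorname{dist}(\cdot,K)$.

> **Algorithm 1**
>
> For $t=1$ to $n$:
>
> 1. Compute $p_t$, the densities $q_t^{a,x}$ and probabilities $w_t(x)\propto\exp(-\eta n\hat S_{t-1}(1,x))$ on $\mathcal X$.
> 2. Draw $I_t\sim\mathrm{Bernoulli}(\gamma)$. If $I_t=1$, sample $A_t$ from $p_t$.
> 3. If $I_t=0$ and the algorithm has not switched, play the action of Base.
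> 4. If $I_t=0$ and it has switched, sample $A_t$ from $\sum_xw_t(x)q_t^{1,x}$.
> 5. Observe $Y_t$. Give Base the feedback $Y_t$ if line 3 was used, and $0$ otherwise.
> 6. Update $\hat S_t$ and report $Z_t=\sum_{u\le t}Y_u-n\min_x\hat S_t(1,x)$.
> 7. If $Z_t\le-12n\Delta$, switch for all remaining rounds.

**Computation.** The number of experts is exponential in $d$. We do not claim that the algorithm is efficient.

**Constants.** We choose
$$\gamma=\frac Rn,\quad \Delta=d^{11}L^4R^{-\frac2{d+4}},\quad \rho=\frac1{500d^3L},\quad V=LnR^{-\frac4{d+4}},\quad \eta=\frac{\Delta}{3V\sqrt L}.$$
If $\Delta\ge1$, Theorem 2 follows by running Base and reporting $Z_t=0$. We therefore assume $\Delta<1$.

The choices above, the range of $R$ and the bound $|\mathcal X|\le(3d/(\rho\Delta))^d$ give
$$n\Delta\ge\max(R,\sqrt{nL}),\quad \frac{n\Delta^2}V=d^{22}L^7,\quad\log_2\frac{16d}{\rho\Delta}\le L,\quad|\mathcal A|\le L,\quad|\mathcal A||\mathcal X|\le e^{dL}.$$
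Moreover, $80d^{2.5}/(\rho\sqrt\Delta)\le R^{1/(d+4)}$. By Lemma 7, on every sample path,
$$q_t^{a,x}\le LR^{d/(d+4)}p_t=V\gamma\,p_t. \tag{4}$$

## 6 Proof of Theorem 2

Let $\tau$ be the first round in which the test in line 7 succeeds, with $\tau=\infty$ if there is none. We abbreviate $\langle w_t,s_t\rangle=\sum_xw_t(x)s_t(1,x)$, and similarly for other functions of the experts.

**Step 1: Concentration.** The following lemma is proved in Appendix C.

**Lemma 9.** *Let $(q_t)$ be predictable densities with $q_t\le V\gamma p_t$. Let $X_t=I_tY_tq_t(A_t)/(\gamma p_t(A_t))$. With probability at least $1-2\exp(-n\Delta^2/(224V))$,*
$$\max_{t\le n}\Big|\sum_{u\le t}(X_u-\mathbb E_{u-1}X_u)\Big|\le n\Delta/2.$$
*The same holds with $|Y_t|$ in place of $Y_t$.*

By (4), the lemma applies to every expert and to the mixture with weights $w_t$. The conditional mean of $|Y_t|$ is at most $2$. A union bound shows that with probability at least $1-\delta/4$, for all $t$, $a$ and $x$,
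$$|\hat S_t(a,x)-S_t(a,x)|\le\frac\Delta2,\qquad\Big|\sum_{u\le t}\langle w_u,\hat s_u-s_u\rangle\Big|\le\frac{n\Delta}2,\qquad\sum_{u\le n}\langle w_u,|\hat s_u|\rangle\le3n. \tag{E1}$$
The subgaussian tail bound, Azuma's inequality and Chernoff's bound show that with probability at least $1-\delta/4$, for all $t$,
$$\begin{gathered}|Y_t|\le\sqrt L,\qquad\Big|\sum_{u\le t}\xi_u\Big|\le n\Delta,\qquad\sum_{u\le n}I_u\le2R+L,\\ \Big|\sum_{\tau<u\le t}\big(\ell_u(A_u)-\mathbb E_{u-1}\ell_u(A_u)\big)\Big|\le n\Delta.\end{gathered} \tag{E2}$$

Base faces the adaptively chosen convex losses $\ell_t\mathbf 1(I_t=0,\,t\le\tau)$, so its guarantee holds with probability at least $1-\delta/2$. From now on we assume all three events.

**Step 2: Envelopes.** We prove by induction on $T\ge0$ that for every slope $a$ in use,
$$\sup_z|G_T^a(z)-F_T^a(z)|\le a\Delta. \tag{5}$$
For the slope outside $\mathcal A$ this holds because $0\le F_T^a-a\operatorname{dist}(\cdot,K)\le1\le a\Delta$. Let $a\in\mathcal A$ and $b=4da$.

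Jensen's inequality gives $S_T(a,x)\ge F_T(x')$. By (E1), $\phi_T^a\ge F_T^a-\Delta/2$. The right-hand side is convex, so it also lies below $G_T^a$.

For the other direction, fix $z$ and let $x_\circ$ attain the infimum defining $F_T^a(z)$. Choose $x\in\mathcal X$ within $\rho\Delta$ of $x_\circ$. Let $W_t$ and $U_t$ be the sets used by expert $(a,x)$ in round $t\le T$. By the induction hypothesis,
$$|G_{t-1}^b-F_t^b|\le b\Delta+1/n\le2b\Delta.$$
Each $y\in W_t$ has $D_{G_{t-1}^b}(x,y)\le b\Delta$, and hence $D_{F_t^b}(x,y)\le9b\Delta$. Lemma 6 shows that $D_{F_t}(x',\cdot)\le12ad^2\varepsilon$ on $U_t$.

By (3), Lemma 8 applies with $r=\rho\Delta/8$ to the functions $D_t=D_{\ell_t}(x',\cdot)/n$ on $\{y:x'\pm y\in K\}$. The windows are symmetric about $x'$, so
$$S_T(a,x)-F_T(x')\le\frac12\sum_{t=1}^T\sup_{y\in U_t}D_t\left(\frac y{2d}\right)\le6ad^3\varepsilon L.$$
For $T=0$ this bound is trivial and needs no induction hypothesis.

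By (1), $F_T(x')\le F_T(x_\circ)+\varepsilon$. Since $\|x'-x_\circ\|\le2d\varepsilon$,
$$S_T(a,x)+a\|z-x'\|\le F_T^a(z)+9ad^3\varepsilon L\le F_T^a(z)+a\Delta/2.$$
Now (E1) gives $G_T^a(z)\le\phi_T^a(z)\le F_T^a(z)+a\Delta$, which proves (5).

Taking infima in (5) with $a=1$, and then using (E2), we obtain
$$\big|\min_x\hat S_t(1,x)-\inf_KF_t\big|\le\Delta\quad\text{and}\quad|Z_t-\mathrm{Reg}_t|\le2n\Delta. \tag{6}$$

**Step 3: Exponential weights.** Let
$$\Phi_t=-\frac1\eta\log\Big(\frac1{|\mathcal X|}\sum_xe^{-\eta n\hat S_t(1,x)}\Big).$$
Then $\Phi_0=0$ and $0\le\Phi_t-n\min_x\hat S_t(1,x)\le\log|\mathcal X|/\eta\le n\Delta$.

By (4) and (E2), $|\hat s_t|\le V\sqrt L\le1/\eta$. Jensen's inequality and the bound $e^{-r}\le1-r+r^2$ for $|r|\le1$ give
$$0\le\langle w_t,\hat s_t\rangle-(\Phi_t-\Phi_{t-1})\le\eta\langle w_t,\hat s_t^2\rangle\le\tfrac\Delta3\langle w_t,|\hat s_t|\rangle.$$
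Summing and applying (E1) and (6) shows that for all $t$,
$$\Big|\sum_{u\le t}\langle w_u,s_u\rangle-n\inf_KF_t\Big|\le4n\Delta. \tag{7}$$
This holds whether or not the weights were used to choose the actions.

**Step 4: Regret before the switch.** For $t<\tau$ we have $Z_t>-12n\Delta$, so $\mathrm{Reg}_t\ge-14n\Delta$ by (6). If $\tau=\infty$, Base chose the action in every round with $I_t=0$. The losses lie in $[0,1]$, so in this case
$$\mathrm{Reg}_n\le d^{1.5}\sqrt nL^6+2R+L.$$

**Step 5: Regret after the switch.** Suppose $\tau\le n$. The regret changes by at most one per round, so Step 4 and (6) give
$$-15n\Delta\le\mathrm{Reg}_\tau\le-10n\Delta.$$
For $u>\tau$ we have $|\mathbb E_{u-1}\ell_u(A_u)-\langle w_u,s_u\rangle|\le\gamma$. Using (E2), and (7) at times $t\ge\tau$ and $\tau$,
$$|\mathrm{Reg}_t-\mathrm{Reg}_\tau|\le R+n\Delta+8n\Delta\le10n\Delta.$$
Hence $-25n\Delta\le\mathrm{Reg}_t\le0$ for all $t\ge\tau$. Since $n\Delta=d^{11}L^4\Gamma(R)$, the theorem follows. ∎

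## 7 Proof of Theorems 1 and 4

Let $k=d$ for Theorem 1 and $k=d-1$ for Theorem 4. Write $\bar x$ for the last $k$ coordinates of $x$, and put
$$m=\lfloor n/3\rfloor,\qquad\kappa=\frac1{4d^2},\qquad h=\frac{R^{-1/(k+4)}}{160}.$$
There are three phases of $m$ rounds, and all unspecified losses are zero. Each of the hypotheses implies $\mathbb E[\mathrm{Reg}_n]\le R$ on all sequences.

**Step 1: A neglected region.** Let the first-phase loss be $\kappa\|\bar x\|^2$. The learner's behaviour in that phase does not depend on later losses. Taking those to be zero shows that the expected number of first-phase plays with $\|\bar A_t\|\ge1/4$ is at most $16R/\kappa$.

For $z\in\mathbb R^k$, let $N_z$ count the first-phase plays with $\|\bar A_t-z\|<h$. Average $z$ over a ball of radius $1/8$ whose centre has norm $1/2$. A play is counted with probability at most $(8h)^k$, and only if $\|\bar A_t\|\ge1/4$. Hence some $z$ with $\|z\|\le5/8$ satisfies
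$$\mathbb E[N_z]\le(8h)^k\min(m,16R/\kappa). \tag{8}$$
Fix this $z$ and let the second-phase loss be $\kappa(2d-2\langle z,\bar x\rangle)$.

**Step 2: Indistinguishability.** Call the above sequence 0. Sequence 1 differs only in its first-phase loss, which is $\kappa(\|\bar x\|^2+\beta(x))$ for a function $\beta$ satisfying
$$0\le\beta(x)\le h^2\mathbf 1(\|\bar x-z\|<h).$$
All these losses take values in $[0,1]$. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the interaction, including the learner's randomness. By the chain rule and (8),
$$\mathrm{KL}(\mathbb P_0,\mathbb P_1)\le2\kappa^2h^4\,\mathbb E_{\mathbb P_0}[N_z]\le32\kappa Rh^4(8h)^k\le\frac{8}{160^4d^2}.$$
Pinsker's and Markov's inequalities give
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\frac1{20d},\qquad\mathbb P_0(N_z>m/2)\le\frac1{10}. \tag{9}$$
These bounds remain valid if a common third phase is added.

**Step 3: Theorem 1.** Take $\beta(x)=\max(0,h^2-\|x-z\|^2)$. Then $\|x\|^2+\beta(x)$ is the maximum of $\|x\|^2$ and an affine function, so it is convex.

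Up to a common constant, the two cumulative losses are $m\kappa\|x-z\|^2$ and $m\kappa\max(\|x-z\|^2,h^2)$. Their minima differ by $m\kappa h^2$. Let $\mathrm{Reg}^0$ and $\mathrm{Reg}^1$ be the regrets of the same actions on the two sequences. When $N_z\le m/2$,
$$\mathrm{Reg}^0-\mathrm{Reg}^1\ge\kappa h^2(m-N_z)\ge m\kappa h^2/2\ge2c\,\Gamma(R)/d^2 \tag{10}$$
for a suitable universal $c$.

In part (a), Markov's inequality gives $\mathbb P_0(\mathrm{Reg}^0>10R)\le1/10$. By (9) and (10), the event $\mathrm{Reg}^1\le10R-2c\,\Gamma(R)/d^2$ has $\mathbb P_1$-probability at least $1-\frac1{10}-\frac1{10}-\frac1{20}=\frac34$.

In part (b), whenever (10) holds, $Z$ misses at least one of the two regrets by $c\,\Gamma(R)/d^2$ or more. By (9), the two error probabilities sum to at least $\frac9{10}-\frac1{20}$. One of them therefore exceeds $2/5$. ∎

**Step 4: Theorem 4.** Take $\beta(x)=\max(0,-h^2x_1/d-\|\bar x-z\|^2)$, which again gives a convex loss. After two phases both sequences have the same minimum, attained at $(0,z)$. Add a third phase with loss $\kappa h^2(1+x_1/d)$.

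On sequence 0, the point $(-1/2,z)\in K$ shows that the minimum rises by at most $m\kappa h^2(1-\frac1{2d})$. On sequence 1 it rises by at least $m\kappa h^2$, because
$$\|\bar x-z\|^2+\beta(x)+h^2x_1/d\ge0.$$
The learner's third-phase loss lies in $[0,2m\kappa h^2]$. By (9), its expectations under the two sequences differ by at most $m\kappa h^2/(10d)$.

Let $r_j^i$ be the expected regret on sequence $i$ when all losses after phase $j$ are zero. Each of these numbers lies in $[-R',R]$, so
$$2(R+R')\ge(r_3^0-r_2^0)-(r_3^1-r_2^1)\ge\frac{m\kappa h^2}{2d}-\frac{m\kappa h^2}{10d}.$$
Substituting the values of $m$, $\kappa$ and $h$ completes the proof. ∎

## 8 Discussion

**Restarts.** Theorem 1 does not force an algorithm to restart. It shows that the negative regret exploited by restarts occurs for every algorithm with a high-probability $\sqrt n$ bound. Theorem 2 gives the smallest scale to which it can be confined.

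**Expected regret.** For fixed $d\ge2$ and up to logarithms, our results place the minimax value of $|\mathbb E[\mathrm{Reg}_n]|$ between $n^{(d+3)/(d+5)}$ and $n^{(d+4)/(d+6)}$. We have not closed this gap. By Corollary 3, any improvement in the upper exponent would have to come from cancellation between positive and negative regret.

**Constants.** The exponents of $n$ and $R$ in Theorems 1 and 2 match in every dimension. The polynomial factors in $d$ do not, and we have not tried to optimise them.

## References

- S. Arya, G. da Fonseca and D. Mount. Polytope approximation and the Mahler volume. SODA, 2012.
- B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. STOC, 2004.
- A. Bakhtiari, K. Jamieson, T. Lattimore and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
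- A. Blum, S. Gunasekar, T. Lykouris and N. Srebro. On preserving non-discrimination when combining expert advice. NeurIPS, 2018.
- S. Bubeck, Y. T. Lee and R. Eldan. Kernel-based methods for bandit convex optimization. STOC, 2017.
- R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 1974.
- H. Fokkema, D. van der Hoeven, T. Lattimore and J. Mayo. Online Newton method for bandit convex optimisation. arXiv:2406.06506, 2024.
- E. Gofer and Y. Mansour. Lower bounds on individual sequence regret. *Machine Learning*, 2016.
- C. Guzmán, N. Mehta and A. Mortazavi. Best-case lower bounds in online learning. NeurIPS, 2021.
- Q. Han and J. Wellner. Multivariate convex regression: global risk bounds and adaptation. arXiv:1601.06844, 2016.
- E. Hazan and Y. Li. An optimal algorithm for bandit convex optimization. arXiv:1603.04350, 2016.
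- L. He and L. Zhang. Efficient algorithms for bandit convex optimization on general convex bodies. arXiv:2612.04942, 2026.
- G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 1962.
- R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
- C. A. Rogers and G. C. Shephard. The difference body of a convex body. *Archiv der Mathematik*, 1957.
- D. Simchi-Levi and C. Wang. Multi-armed bandit experimental design: online decision-making and adaptive inference. AISTATS, 2023.
- M. Simchowitz, K. Jamieson, J. Suchow and T. Griffiths. Adaptive sampling for convex regression. arXiv:1808.04523, 2018.
- A. Suggala, P. Ravikumar and P. Netrapalli. Efficient bandit convex optimization: beyond linear losses. COLT, 2021.

## A Proof of Lemma 7

Fix $x\in K$ and write $W=W(x)$ and $P=\partial_\Delta H(x)$. Since $H$ is $2$-Lipschitz on $\mathbb R^d$, all its approximate subgradients have norm at most $2$.

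**Step 1: Small windows have many subgradients.** Suppose the support function of $P-P$ at $y$ is less than $\Delta$. By (F1), there are $r,r'>0$ with
$$\frac{H(x+ry)-H(x)}r+\frac{H(x-r'y)-H(x)}{r'}+\frac\Delta r+\frac\Delta{r'}<\Delta.$$
The first two terms have a non-negative sum by convexity, so $r,r'>1$. Monotonicity of difference quotients then gives $D_H(x,y)<\Delta$.

Taking closures, $\Delta(P-P)^\circ\subset W$. Since $W$ is bounded, $P$ has non-empty interior, and (F3) gives
$$\operatorname{vol}(P)\operatorname{vol}(W)\ge\omega^2\left(\frac\Delta{4\sqrt d}\right)^d. \tag{11}$$

**Step 2: The subgradients persist across the window.** For $\theta\in P$ and $y\in W$,
$$H(x+y)-H(x)-\langle\theta,y\rangle\le\Delta-\left[H(x-y)-H(x)+\langle\theta,y\rangle\right]\le2\Delta.$$
It follows that $\theta\in\partial_{3\Delta}H(x+y)$.

Every point of the window has the form $z=(1-\varepsilon)(x+y)$ with $y\in W$, and $\|x+y\|\le2d$. Moving from $x+y$ to $z$ costs at most $4\cdot2d\varepsilon\le\Delta$ in the subgradient inequality. Therefore $P\subset\partial_{4\Delta}H(z)$. In particular, the compact set $\Omega$ has positive volume, and $p\ge\operatorname{vol}(P)/\operatorname{vol}(\Omega)$ on the window.

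**Step 3: Volume of $\Omega$.** We use the coordinates of Minty [1962]. Any two points $(z,\theta)$ and $(\tilde z,\tilde\theta)$ of $\Omega$ satisfy $\langle\theta-\tilde\theta,z-\tilde z\rangle\ge-8\Delta$. If $z+\theta=\tilde z+\tilde\theta$, this says $\|z-\tilde z\|^2\le8\Delta$.

The map $(z,\theta)\mapsto(z,z+\theta)$ preserves volume, and $z+\theta\in\mathbb B(3d)$. By Fubini's theorem, $\operatorname{vol}(\Omega)\le\omega^2(9d\sqrt\Delta)^d$. Combining this with (11), on the window we have
$$p\ge\frac1{\operatorname{vol}(W)}\left(\frac{\sqrt\Delta}{36d^{1.5}}\right)^d,\qquad q^x=\frac1{\operatorname{vol}(W)}\left(\frac{2d}{(1-\varepsilon)\rho}\right)^d.$$
The claim follows because $\varepsilon\le1/10$. ∎

## B Proof of Lemma 8

We maintain a barycentric spanner [Awerbuch and Kleinberg, 2004] backwards in time. Start with the standard basis scaled by $r$, which lies in $U_T$. Process $t=T,\dots,1$ in turn. While some $y\in U_t$ has a coefficient of absolute value greater than $2$ in the current basis, replace the corresponding basis vector by $y$.

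Each replacement more than doubles the absolute determinant. This starts at $r^d$ and never exceeds $d^d$, so at most $d\log_2(2d/r)$ vectors are ever used.

Let $y_1,\dots,y_d$ be the basis once time $t$ has been processed. Then $U_t/(2d)$ lies in the convex hull of $\pm y_1,\dots,\pm y_d$, so
$$\sup_{y\in U_t}D_t\left(\frac y{2d}\right)\le\sum_{i=1}^dD_t(y_i).$$
A vector $y$ introduced at time $t$ belongs to $U_t$ and is used only at times $u\le t$. Its total contribution is at most $\sum_{u\le t}D_u(y)\le\alpha$. Summing over the vectors proves the lemma. ∎

## C Proof of Lemma 9

Since $|Y_t|\le5/4+\xi_t^2$, the conditional mean of $e^{|Y_t|}$ given the past, $I_t$ and $A_t$ is at most $7$. The weight $I_tq_t(A_t)/(\gamma p_t(A_t))$ lies in $[0,V]$ and has conditional mean one. Hence $\mathbb E_{t-1}|X_t|^j\le7\,j!\,V^{j-1}$ for every integer $j\ge2$.

Expanding the exponential shows that for $|\lambda|\le1/(2V)$,
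$$\mathbb E_{t-1}\exp\big(\lambda(X_t-\mathbb E_{t-1}X_t)\big)\le\exp(14\lambda^2V).$$
The maximal inequality for non-negative supermartingales, with $\lambda=\pm\Delta/(56V)$, gives the stated bound. The same moment bounds hold with $|Y_t|$ in place of $Y_t$. ∎
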